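\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4,natbib}

\newcommand{\CI}{\perp\!\!\!\perp}
\newcommand{\fU}{\mathfrak{U}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cGx}[1]{\cG^{(#1)}}
\newcommand{\nb}{\mathrm{ne}}
\newcommand{\pr}{\mathrm{pr}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem*{example}{Example}

\begin{document}
\title{\sc A local structural Markov property for decomposable graph laws with an asymptotically minimal number of conditional independences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Green and Thomas showed that a positive law on the decomposable graphs with $n$ vertices factorises over cliques and separators if and only if it satisfies a list of about $3^n$ conditional independence statements. They left open whether a smaller collection could be equivalent. We prove that an explicit sublist of $(n-2)2^{n-1}+O(n^2)$ statements, each about the neighbours of one vertex, is enough, and that every sufficient sublist has at least $(n-2)2^{n-1}-O(1.99^n)$ members. For bounded clique size our list has polynomial length, and is again asymptotically minimal. We also extend the characterisation to graphs that need not be decomposable, and find all positive laws with a still weaker Markov property considered by those authors.

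\medskip
\noindent{\small{\em Some key words:} conditional independence, graphical model, local Markov property, prime graph, random graphs, simplicial vertex}
\end{abstract}

\section{Introduction}

A graphical model records which variables in a multivariate distribution are conditionally independent given others \citep{lauritzen96}. When the graph is unknown, a Bayesian analysis needs a prior distribution for it, called a graph law. Attention is often confined to decomposable graphs, whose likelihoods are products of clique terms divided by products of separator terms. A prior of the same form then leads to a posterior of that form.

Such priors can also be justified by qualitative assumptions. \citet{byrne15} introduced the structural Markov property, under which the two sides of a decomposition of the random graph are independent, and showed that it characterises the clique exponential family. \citet{green18} required this independence on smaller conditioning events. They proved that, for positive laws, their weak structural Markov property characterises the larger family of clique--separator factorisation laws, proposed as priors by \citet{bornn11}. Sampling methods for these laws are given by \citet{green13} and \citet{olsson19}.

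Both properties are global, in that they make one statement for every way of covering the vertex set by two subsets. For ordinary graphical models it is familiar that a global Markov property can be recovered from a shorter list of local statements, and that an ordering of the vertices helps to organise the list; see \citet{lauritzen96} and \citet{richardson03}. \citet[Section 4]{green18} raised the question of whether a smaller collection of conditional independences could be equivalent to clique--separator factorisation. They thought this implausible, though conceivable, and showed that one natural candidate fails.

In this paper we answer that question positively, and determine how far their list can be shortened. All but an exponentially small fraction of the statements can be discarded. The number that we retain is the least possible, up to an exponentially small relative error. We then remove the assumption of decomposability from the theorem of Green and Thomas. Finally, we show that the candidate they rejected does imply the factorisation, except at graphs with exactly two cliques.

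\section{The ordered local structural Markov property}

\subsection{Notation and terminology}

Graphs are undirected, with vertex set $V=\{1,\ldots,n\}$, $n\geq3$, unless stated otherwise. We abbreviate $A\cup\{y\}$ and $A\setminus\{y\}$ to $A+y$ and $A-y$. A clique is a maximal complete set of vertices, so an isolated vertex forms a clique. The set of neighbours of $y$ is $\nb(y)$, and $y$ is simplicial if $\nb(y)$ is complete.

The subgraph of $\cG$ induced on $A$ is $\cG_A$, and $\cG[A]$ is the graph on the whole of $V$ having only the edges of $\cG_A$. We write $\cGx{C_1,\ldots,C_j}$ for the graph on $V$ in which two vertices are adjacent when some $C_i$ contains both. Graphs of the form $\cGx{C,C'}$, including those of the form $\cGx{C}$, will be called \emph{elementary}. They are the graphs with at most two cliques that are not singletons.

A pair $(A,B)$ with $A\cup B=V$ is a covering pair, and is proper if neither set equals $V$. It is a decomposition of $\cG$ if $A\cap B$ is complete and no edge joins $A\setminus B$ to $B\setminus A$. For $2\leq k\leq n$, let $\fU_k$ be the set of decomposable, that is chordal, graphs on $V$ whose cliques have at most $k$ vertices. Thus $\fU=\fU_n$ contains all decomposable graphs.

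We use the following standard facts. Induced subgraphs of decomposable graphs are decomposable. So is the union of decomposable graphs on $A$ and on $B$ that are both complete on $A\cap B$ \citep[Proposition 3.1]{byrne15}. The cliques of a decomposable graph can be arranged in a junction tree, in which the cliques containing any given complete set form a subtree. The intersections of adjacent cliques, which may be empty, are the separators, and their multiset does not depend on the tree \citep{lauritzen96}. Finally, a decomposable graph that is not complete has two non-adjacent simplicial vertices \citep{dirac61}.

\subsection{Definitions}

For a covering pair $(A,B)$, let $\fU^\star(A,B)$ consist of those $\cG\in\fU$ such that $(A,B)$ is a decomposition of $\cG$ and $A\cap B$ is a clique of $\cG_A$. Denote by $W(A,B)$ the statement
\[
\cG_A\CI\cG_B\mid\{\cG\in\fU^\star(A,B)\},
\]
taken to be true if the conditioning event has probability zero.

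\begin{definition}[Weak structural Markov property; \citealp{green18}]
A graph law is \emph{weakly structurally Markov} if $W(A,B)$ holds for all covering pairs.
\end{definition}

For a law on $\fU_k$, only proper pairs with $1\leq|A\cap B|\leq\min(k,n-2)$ can impose a constraint. There are $3^n-3\cdot2^n+3$ of these when $k=n$, and of order $n^k2^n$ when $k$ is fixed.

We single out the statements
\[
L(R,y)=W(V-y,\,R+y),\qquad y\notin R,\quad 1\leq|R|\leq\min(k,n-2).
\]
In words, given that $R$ is a clique of $\cG_{V-y}$ and contains all neighbours of $y$, the choice of those neighbours is independent of the rest of the graph.

\begin{definition}[Ordered local structural Markov property]\label{def:local}
A graph law on $\fU_k$ has the \emph{ordered local structural Markov property} if $L(R,y)$ holds whenever $y$ is not the least element of $V\setminus R$, and also whenever $|R|=n-2$.
\end{definition}

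We call the corresponding covering pairs \emph{ordered local pairs}. Their number is
\begin{equation}\label{eq:N}
N(n,k)=\sum_{r=1}^{\min(k,n-2)}(n-r-1)\binom nr+\binom n2 1_{\{k\geq n-2\}}.
\end{equation}
In particular, $N(n,n)=(n-2)(2^{n-1}-1)+\binom n2$, while $N(n,k)\sim n^{k+1}/k!$ for fixed $k$.

\subsection{Clique--separator factorisation laws}

\begin{definition}
A law with support $\fU_k$ is a \emph{clique--separator factorisation law} if its density satisfies
\begin{equation}\label{eq:csf}
\pi(\cG)\propto\frac{\prod_{C\in\cC}\phi_C}{\prod_{S\in\cS}\psi_S}
\end{equation}
on $\fU_k$ for some positive potentials $\phi_C,\psi_S$. Here $\cC$ and $\cS$ list the cliques and separators of $\cG$, the latter with multiplicity.
\end{definition}

Equivalently, $\log\pi$ has the form
\begin{equation}\label{eq:ell}
\ell(\cG)=\sum_{C\in\cC}a_C-\sum_{S\in\cS}b_S.
\end{equation}
No additive constant is needed, since $|\cC|-|\cS|=1$.

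\subsection{Main results}

\begin{theorem}\label{thm:local}
Let $2\leq k\leq n$. For a graph law with support $\fU_k$, the following are equivalent:
\begin{enumerate}
\item[(i)] it has the ordered local structural Markov property;
\item[(ii)] it is weakly structurally Markov;
\item[(iii)] it is a clique--separator factorisation law.
\end{enumerate}
\end{theorem}

Call a collection $\cP$ of covering pairs \emph{sufficient} if every law with support $\fU_k$ that satisfies $W(A,B)$ for all $(A,B)\in\cP$ is a clique--separator factorisation law. Let $\mu(n,k)$ be the least size of a sufficient collection. Theorem~\ref{thm:local} gives $\mu(n,k)\leq N(n,k)$.

\begin{theorem}\label{thm:count}
As $n\to\infty$,
\begin{enumerate}
\item[(a)] $\mu(n,k)=\{1-O(n^{-1/4})\}N(n,k)$, uniformly in $2\leq k\leq n$;
\item[(b)] $\mu(n,n)=(n-2)2^{n-1}+O(1.99^n)$.
\end{enumerate}
\end{theorem}

\begin{remark}
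The equivalence of (ii) and (iii) for $k=n$ is Theorem 1 of \citet{green18}; see their Remark 1 for smaller supports. What is new in Theorem~\ref{thm:local} is the sufficiency of (i). In Theorem~\ref{thm:count} the minimum is over all collections of statements $W(A,B)$, whether local or not. We have not tried to optimise the error terms.
\end{remark}

We prove Theorem~\ref{thm:local} here and Theorem~\ref{thm:count} in Section~\ref{sec:lower}. Say that a real function $f$ on $\fU_k$ is \emph{additive at} $(A,B)$ if
\begin{equation}\label{eq:add}
f(\cG)=f(\cG[A])+f(\cG[B])-f(\cGx{A\cap B})
\end{equation}
for all $\cG\in\fU_k\cap\fU^\star(A,B)$. This is automatic if the pair is not proper. Equation (\ref{eq:add}) is a logarithmic form of the cross-over identity used by \citet[Proposition 3.2]{byrne15} and \citet{green18}, and our first lemma restates their observations.

\begin{lemma}\label{lem:add}
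A density $\pi$ with support $\fU_k$ satisfies $W(A,B)$ if and only if $\log\pi$ is additive at $(A,B)$. Every function of the form (\ref{eq:ell}) is additive at every covering pair.
\end{lemma}

\begin{proof}
Put $R=A\cap B$. We may suppose that the pair is proper and that $\fU_k\cap\fU^\star(A,B)$ is not empty. The map $\cG\mapsto(\cG_A,\cG_B)$ identifies this set with a Cartesian product. The factors are the decomposable graphs on $A$ having $R$ as a clique and the decomposable graphs on $B$ in which $R$ is complete, in each case with cliques of size at most $k$. Independence holds exactly when $\log\pi$ is a sum of functions of the two coordinates. The graph $\cGx R$ lies in the product, and $\cG[A]$ and $\cG[B]$ arise by replacing one coordinate of $\cG$ by that of $\cGx R$. So a function is such a sum exactly when (\ref{eq:add}) holds.

For $\cG$ in the product, the cliques of $\cG$ are those of $\cG_B$ together with those of $\cG_A$ other than $R$. A junction tree for $\cG$ is obtained from junction trees for $\cG_A$ and $\cG_B$ by merging the node $R$ of the first into a node of the second that contains $R$. No separator changes. Thus $\ell(\cG)=\ell(\cG_A)+\ell(\cG_B)-a_R$, which is a sum of the required kind.
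\end{proof}

The next lemma obtains the conclusion of \citet[Lemma 2]{green18} from the ordered local pairs alone. Fix $S\subseteq V$ with $|S|\leq\min(k-1,n-2)$ and put $T=V\setminus S$. For disjoint non-empty subsets $P_1,\ldots,P_j$ of $T$, each of size at most $k-|S|$, write
\[
F(P_1,\ldots,P_j)=f(\cGx{S\cup P_1,\ldots,S\cup P_j}),\qquad
g_S(P,Q)=F(P,Q)-F(P)-F(Q).
\]
We omit the braces around singleton arguments.

\begin{lemma}\label{lem:const}
If $f$ is additive at all ordered local pairs, then $g_S(P,Q)$ does not depend on $P$ or $Q$.
\end{lemma}

\begin{proof}
The function $g=g_S$ is symmetric, so there is nothing to prove if $|T|=2$. Suppose that $|T|\geq3$, and let $t$ be the least element of $T$.

Let $y\in Q$ with $|Q|\geq2$, and put $R=S\cup(Q-y)$. The graph $\cGx{S\cup P,S\cup Q}$ lies in $\fU^\star(V-y,R+y)$. Since $V\setminus R=(T\setminus Q)+y$, this pair is ordered local if $t\notin Q$ or if $|T\setminus Q|=1$. In either case (\ref{eq:add}) reads $F(P,Q)=F(P,Q-y)+F(Q)-F(Q-y)$, so
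\begin{equation}\label{eq:shrink}
g(P,Q)=g(P,Q-y)\qquad\text{if $t\notin Q$ or $|T\setminus Q|=1$.}
\end{equation}

Next let $t\in P$, and let $z<y$ belong to $T\setminus P$. The statements $L(S\cup P,y)$, $L(S+z,y)$ and $L(S+y,z)$ all occur in Definition~\ref{def:local}, because $t<z<y$. The graph $\cGx{S\cup P,S+y,S+z}$ lies in all three conditioning events. Applying (\ref{eq:add}) to each gives three expressions for $F(P,y,z)-F(P)-F(y)-F(z)$, namely
\[
g(P,z)+g(P,y)=g(P,z)+g(y,z)=g(P,y)+g(y,z).
\]
Hence
\begin{equation}\label{eq:three}
g(P,y)=g(P,z)=g(y,z).
\end{equation}
Taking $P=\{t\}$ shows that $g$ has the same value, $\gamma$ say, at all pairs of singletons.

Now take any $P$ and $Q$, labelled so that $t\notin Q$. By (\ref{eq:shrink}), $g(P,Q)=g(P,y)$ for any $y\in Q$. If $t\notin P$, then (\ref{eq:shrink}) also reduces $P$ to a singleton, and the value is $\gamma$. If $t\in P$ and $P+y\neq T$, the value is $\gamma$ by (\ref{eq:three}). If $t\in P$ and $P+y=T$, then $|P|\geq2$ and $|T\setminus P|=1$, so (\ref{eq:shrink}) allows us to delete $t$ from $P$ and return to the first case.
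\end{proof}

\begin{lemma}\label{lem:unique}
If a function $h$ on $\fU_k$ is additive at all ordered local pairs and vanishes on the elementary graphs, then $h=0$.
\end{lemma}

\begin{proof}
We use induction on the number of edges. Suppose that $\cG$ is not elementary. Dirac's theorem, applied after deleting isolated vertices, shows that $\cG$ has a simplicial vertex that is not isolated. Let $y$ be the greatest such vertex, and let $R$ be a clique of $\cG_{V-y}$ containing $\nb(y)$. Then $\cG\in\fU^\star(V-y,R+y)$, and $\cG[R+y]=\cGx{R,\,\nb(y)+y}$ is elementary.

Let $\cH$ be the subgraph induced on the non-isolated vertices of $\cG$ other than $y$. It contains $R$, since either $|R|\geq2$ or $R=\nb(y)$. It also contains a vertex outside $R$, since $\cG\neq\cG[R+y]$. By the maximality of $R$, $\cH$ is not complete. It therefore has two non-adjacent simplicial vertices, and one of them, $x$, is outside $R$. As $x$ is not adjacent to $y$, it has the same neighbours in $\cH$ as in $\cG$. So $x$ is simplicial and not isolated in $\cG$, whence $x<y$.

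Thus $(V-y,R+y)$ is an ordered local pair, and (\ref{eq:add}) gives $h(\cG)=h(\cG[V-y])$. The latter graph has fewer edges.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
Lemma~\ref{lem:add} shows that (iii) implies (ii), and (ii) includes (i). Assume (i) and let $f=\log\pi$. Choosing potentials as \citet{green18} do, define $\ell$ by (\ref{eq:ell}) with
\begin{equation}\label{eq:pot}
a_C=f(\cGx C),\qquad b_S=-g_S,
\end{equation}
where $g_S$ is the constant of Lemma~\ref{lem:const}. Then $a_{\{v\}}=b_\emptyset=f(\cGx\emptyset)$ for all $v$. Each isolated vertex adjoined to a graph adds one singleton clique and one empty separator, whose contributions cancel. Hence $\ell(\cGx C)=a_C=f(\cGx C)$ for non-empty $C$. Likewise, if neither of $C,C'$ contains the other,
\[
\ell(\cGx{C,C'})=a_C+a_{C'}-b_{C\cap C'}=f(\cGx{C,C'}).
\]
So $f-\ell$ vanishes on the elementary graphs. By Lemmas~\ref{lem:add} and~\ref{lem:unique} it vanishes everywhere.
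\end{proof}

\subsection{The number of statements required}\label{sec:lower}

Only the lower bounds in Theorem~\ref{thm:count} remain to be proved. We construct graphs that belong to very few conditioning events, and count the events needed to cover them.

Let $\cP$ be sufficient. Fix $r$ with $2\leq r\leq\min(k,n-4)$, and put $m=n-r$ and $q=m-2$. A \emph{split} is an unordered pair of disjoint non-empty subsets of $V$ with $m$ elements in total. Its \emph{order} is the size of its smaller part. A split is \emph{used} if it equals $\{A\setminus B,B\setminus A\}$ for some $(A,B)\in\cP$. If $u_r$ is the number of used splits, then $|\cP|\geq\sum_r u_r$.

For a set $R$ of size $r$, let $M(R)$ be the set of $y\notin R$ for which the split with parts $\{y\}$ and $V\setminus(R+y)$ is not used. The number of used splits of order one is
\begin{equation}\label{eq:one}
m\binom nr-\sum_{|R|=r}|M(R)|.
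\end{equation}

\begin{definition}
Let $y\neq y'$, and let $R,R'$ be subsets of $V\setminus\{y,y'\}$ of size $r$ with $d=|R\setminus R'|\geq2$. A \emph{band} from $(y,R)$ to $(y',R')$ is a listing $v_0,\ldots,v_{q+d+1}$ of $V\setminus(R\cap R')$ of the form
\[
y,\quad R\setminus R',\quad V\setminus(R\cup R'\cup\{y,y'\}),\quad R'\setminus R,\quad y',
\]
where the three blocks, of sizes $d$, $q-d$ and $d$, are each ordered arbitrarily. The splits of the band are
\[
\sigma_i=\bigl\{\{v_0,\ldots,v_i\},\{v_{i+d+1},\ldots,v_{q+d+1}\}\bigr\},\qquad 0\leq i\leq q.
\]
\end{definition}

\begin{lemma}\label{lem:band}
If $y\in M(R)$ and $y'\in M(R')$, then every band from $(y,R)$ to $(y',R')$ has a used split of order at least two.
\end{lemma}

\begin{proof}
Form $\cG$ by joining $v_i$ to $v_j$ when $0<|i-j|<d$, and joining each vertex of $I=R\cap R'$ to all other vertices. Its cliques consist of $I$ and $d$ consecutive terms of the band. There are $q+3$ of them, each of size $r$, and in their natural order they form a junction tree. Thus $\cG$ belongs to $\fU_k$ and is not elementary.

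Let $h$ be the indicator function of $\cG$. Suppose that $\cG\notin\fU^\star(A,B)$ for every proper pair in $\cP$. For these pairs all four terms of (\ref{eq:add}) vanish when $f=h$, so $h$ is additive at every member of $\cP$. The law proportional to $e^h$ then factorises, and so $h$ is additive at every covering pair. This contradicts Lemma~\ref{lem:unique}. Hence $\cG\in\fU^\star(A,B)$ for some proper $(A,B)\in\cP$.

Deleting $K=A\cap B$ disconnects $\cG$. So $I\subseteq K$, and some two successive surviving terms of the band, $v_i$ and $v_j$ with $i<j$, are not adjacent. The terms between them all lie in $K$, and number at least $d-1$. Since $K$ is complete, it contains no other term, and they number at most $d$. The terms up to $v_i$ and the terms from $v_j$ onwards each induce a connected graph, so they are $A\setminus B$ and $B\setminus A$ in some order. If there were only $d-1$ terms in between, both $v_i$ and $v_j$ would be adjacent to all of $K$, and $K$ would not be a clique of $\cG_A$. So $j=i+d+1$, and $\sigma_i$ is used. By hypothesis $\sigma_0$ and $\sigma_q$ are not used, so $0<i<q$.
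\end{proof}

Part (a) follows by averaging over random bands, in the spirit of the permutation argument of \citet{lubell66}.

\begin{proof}[Proof of Theorem~\ref{thm:count}(a)]
Let $n$ be large and $2\leq r\leq\min(k,2n/3)$. We claim that, uniformly in $r$,
\begin{equation}\label{eq:first}
u_r\geq\{m-O(n^{3/4})\}\binom nr.
\end{equation}
We may assume that $u_r\leq m\binom nr$. Draw distinct vertices $y,y'$ uniformly, and then draw $R,R'$ independently and uniformly from the $r$-subsets of $V\setminus\{y,y'\}$. We have $\pr(d\leq1)=(1+rq)/\binom{n-2}r=O(1/n)$. When $d\geq2$, draw a band from $(y,R)$ to $(y',R')$ uniformly.

This procedure is invariant under permutations of $V$. So a given split of order $j\geq2$, whose parts may occur either way round, belongs to the band with probability at most $2/\{\binom nr\binom mj\}\leq2/\{\binom nr\binom m2\}$. By Lemma~\ref{lem:band},
\[
\pr\{y\in M(R),\,y'\in M(R')\}\leq\pr(d\leq1)+\frac4{m-1}=O(1/n).
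\]
Let $\delta$ be the conditional probability, given $y$ and $y'$, that $M(R)$ contains both of them. The left-hand side is at least $E(\delta^2)\geq(E\delta)^2$. Therefore
\[
\frac{E\{|M(R)|(|M(R)|-1)\}}{m(m-1)}=E\delta=O(n^{-1/2}),
\]
and Jensen's inequality gives $E|M(R)|=O(n^{3/4})$. Since $R$ is marginally uniform, (\ref{eq:first}) follows from (\ref{eq:one}).

Now sum over $r$, noting that $m\geq n/3$, and compare with (\ref{eq:N}). The omitted term $r=1$ is $O(1/n)$ times the term $r=2$. The other omitted terms arise only if $k>2n/3$, and are then an exponentially small fraction of $N(n,k)$.
\end{proof}

For part (b) we must show, in effect, that every member of $M(R)$ beyond the first is paid for by a used split of higher order. We spread weight over the bands and bound the weight carried by any one split. This is a congestion argument of the kind familiar from multicommodity flows \citep{sinclair92}. We use the inequality of \citet{hoeffding63}, that a binomial variable with parameters $s$ and $1/2$ is at most $s/2-x$ with probability at most $\exp(-2x^2/s)$, for $x\geq0$.

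\begin{proof}[Proof of Theorem~\ref{thm:count}(b)]
Let $k=n$ be large, put $\theta=1.98$, and suppose that $r\geq2n/5$ and $q\geq2n/5$. For $y<y'$, let $D(y,y')$ be the family of $r$-sets $R$ for which $y$ and $y'$ are consecutive elements of $M(R)$. Then
\begin{equation}\label{eq:MD}
\sum_R|M(R)|\leq\binom nr+\sum_{y<y'}|D(y,y')|.
\end{equation}
Call $(y,y')$ \emph{heavy} if $|D(y,y')|\geq\theta^n$, and let $\Delta$ be the sum of $|D(y,y')|$ over heavy pairs. We show that there are at least $\Delta$ used splits of order two or more.

Call a pair $R,R'$ of $r$-subsets of $V\setminus\{y,y'\}$ \emph{balanced} if the block sizes $d$ and $q-d$ are both at least $n/10$. If $R$ is fixed and $R'$ is uniform over all subsets of $V\setminus\{y,y'\}$, then $|R\setminus R'|$ and $|V\setminus(R\cup R'\cup\{y,y'\})|$ are binomial, with $r$ and $q$ trials respectively. Each is below $n/10$ with probability at most $e^{-n/20}$. Thus, for given $R$, at most $2^{n-1}e^{-n/20}\leq\theta^n/2$ of the $r$-subsets $R'$ make an unbalanced pair.

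For each heavy $(y,y')$ and each balanced ordered pair $R,R'\in D(y,y')$, divide a weight $1/|D(y,y')|$ equally among the bands from $(y,R)$ to $(y',R')$. The total weight is at least $\Delta/2$. Define the \emph{load} of a split to be the total weight of the bands to which it belongs. By Lemma~\ref{lem:band}, the loads of the used splits of order at least two add up to at least $\Delta/2$. It is therefore enough to prove that every split of order $i+1$, with $1\leq i\leq q/2$, has load at most $1/2$. Fix such a split. Let $Y$ be a part of size $i+1$, and let $K$ be the set of $r$ vertices in neither part.

\emph{Case 1: $i\leq n/500$.} Consider the weighted bands having this split with $Y$ as an initial segment. Since $i\leq\min(d,q-d)$, the set $Y-y$ consists of the first $i$ terms of the first block. Moreover $R=(K\setminus J)\cup(Y-y)$, where $J\subseteq K$ consists of the first $i$ terms of the second block. So there are at most $(i+1)\binom ri$ possibilities for $(y,R)$. Each of them determines $y'$, as the successor of $y$ in $M(R)$, and so the bands starting from it have total weight at most one. Given also $R'$, the proportion of bands whose first two blocks begin with the prescribed sets is at most
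\[
\binom di^{-1}\binom{q-d}i^{-1}\leq(10i/n)^{2i}.
\]
Bands with $Y$ as a final segment are treated in the same way, starting from $(y',R')$. Since $r\leq3n/5$, the load is at most
\[
2(i+1)(er/i)^i(10i/n)^{2i}\leq2(i+1)(60ei/n)^i.
\]
This is $O(1/n)$ for $i=1,2$. For $i\geq3$ it is at most $2(i+1)3^{-i}<1/2$, because $60e/500<1/3$.

\emph{Case 2: $i>n/500$.} Fix a heavy pair $(y,y')$. Its bands contribute only if $y$ and $y'$ are in different parts of the split. The contribution can only increase if we give weight $\theta^{-n}$ to every balanced ordered pair of $r$-subsets of $V\setminus\{y,y'\}$, again divided equally among its bands. The new weights total at most $\binom{n-2}r^2\theta^{-n}$, and are invariant under the permutations of $V$ that fix $y$ and $y'$. The orbit of our split under these permutations has $\binom{n-2}r\binom qi$ members, and each band has exactly one split in that orbit. So the contribution is at most $(2/\theta)^n/\binom qi$. With $j=\lfloor n/500\rfloor$ we have $\binom qi\geq\binom qj\geq(q/j)^j\geq200^j$. Summing over heavy pairs, the load is at most
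\[
n^2(2/\theta)^n\,200^{\,1-n/500}.
\]
This tends to zero, since $2/\theta<1.0102$ and $200^{1/500}>1.0106$.

Hence at least $\Delta$ splits of order two or more are used. The pairs that are not heavy contribute at most $n^2\theta^n$ to (\ref{eq:MD}). Adding (\ref{eq:one}), we obtain
\[
u_r\geq(n-r-1)\binom nr-n^2\theta^n.
\]
Finally, $\sum_{r=0}^{n-1}(n-r-1)\binom nr=(n-2)2^{n-1}+1$. By Hoeffding's inequality, the terms with $r<2n/5$ or $q<2n/5$ contribute $O(n2^ne^{-n/50})$, which is $O(\theta^n)$. Therefore $|\cP|\geq(n-2)2^{n-1}-O(n^3\theta^n)$, as required.
\end{proof}

\section{Some implications for modelling}

\subsection{Specifying a law one vertex at a time}

Suppose that we are given $\cG_{V-y}$, and told that the neighbours of $y$ lie in its clique $R$. Under (\ref{eq:csf}), the conditional probability that $\nb(y)=S$, for $|S|<k$, is proportional to $\phi_{S+y}/\psi_S$ if $S$ is a proper subset of $R$, and to $\phi_{R+y}/\phi_R$ if $S=R$. These weights do not involve the rest of the graph. Theorem~\ref{thm:local} gives the converse: if a single vertex always attaches to a clique without regard to the rest of the graph, then a law with support $\fU_k$ must have the form (\ref{eq:csf}).

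The reduction is substantial at moderate sizes. For $n=k=20$, the list falls from about $3.5\times10^9$ statements to about $9.4\times10^6$. For $n=100$ and $k=3$, it falls from more than $10^{34}$ to about $1.6\times10^7$.

\subsection{The clique exponential family}

The structural Markov property of \citet{byrne15} conditions only on $(A,B)$ being a decomposition. Its positive laws are those of the form (\ref{eq:csf}) with $\phi=\psi$. The ordered local pairs suffice for this characterisation too.

To see this, note that the stronger statements give (\ref{eq:add}) whenever $(A,B)$ is an ordered local pair that decomposes $\cG$. So Theorem~\ref{thm:local} applies, with the potentials (\ref{eq:pot}). For a non-empty possible separator $S$, take $z<y$ outside $S$ and apply (\ref{eq:add}) to $\cGx{S+z,S+y}$ and the pair $(V-y,S+y)$. This yields $b_S=a_S$. The empty set is never a clique, so we may also put $a_\emptyset=b_\emptyset$.

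\subsection{Graphs that need not be decomposable}

The statement $W(A,B)$ makes sense for a law on all graphs on $V$: we condition on $(A,B)$ being a decomposition and $A\cap B$ being a clique of $\cG_A$, without asking that $\cG$ be decomposable. A graph with at least one vertex is \emph{prime} if it has no proper decomposition \citep{leimer93}. Complete graphs are prime. Any other prime graph is connected and is not decomposable.

\begin{theorem}\label{thm:all}
A strictly positive law on all graphs on $V$ satisfies $W(A,B)$ for every covering pair if and only if
\begin{equation}\label{eq:prime}
\pi(\cG)\propto\prod_{C\in\cC}\chi_C\prod_{U:\ \cG_U\text{ is prime}}\rho(\cG_U),
\end{equation}
for positive potentials $\chi$ indexed by subsets of $V$, and $\rho$ indexed by labelled prime graphs on subsets of $V$.
\end{theorem}

\begin{proof}
The conditioning events are still products, so as in Lemma~\ref{lem:add}, $W(A,B)$ is equivalent to (\ref{eq:add}) holding on the event. Let $\mathcal M$ be the linear span of the indicators of $\{C\in\cC\}$, for $C\subseteq V$, and of $\{\cG_U=\cH\}$, for prime graphs $\cH$ on $U\subseteq V$. It contains the constants, by taking $U$ to be a singleton, and (\ref{eq:prime}) says that $\log\pi\in\mathcal M$.

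On the conditioning event for $(A,B)$, every prime induced subgraph lies within $A$ or within $B$. The cliques are those of $\cG_B$ together with those of $\cG_A$ other than $A\cap B$. So on this event each of the indicators is a function of $\cG_A$ alone or of $\cG_B$ alone. Every member of $\mathcal M$ therefore satisfies (\ref{eq:add}).

Conversely, let $f=\log\pi$ satisfy (\ref{eq:add}) for all pairs. By Theorem~\ref{thm:local}, its restriction to $\fU$ has the form (\ref{eq:ell}). Extend $b$ arbitrarily to all subsets of $V$, and use M\"obius inversion to write $b_C=\sum_{U\subseteq C}\beta_U$. The cliques of a decomposable graph that contain a given complete set form a subtree, so they outnumber the separators containing it by one. Thus, on $\fU$,
\[
f(\cG)=\sum_{C\in\cC}(a_C-b_C)+\sum_{U\text{ complete in }\cG}\beta_U.
\]
The right-hand side defines a member of $\mathcal M$. Subtracting it, we may assume that $f=0$ on $\fU$.

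Now list the prime graphs $\cH$ that are not complete, in order of increasing size of their vertex sets $U$. For each in turn, subtract a multiple of the indicator of $\{\cG_U=\cH\}$ to make $f$ vanish at the graph consisting of $\cH$ and isolated vertices. This alters neither the values on $\fU$ nor those already treated.

We prove that now $f=0$, by induction on the size of the set $U$ of non-isolated vertices of $\cG$. We may suppose that $\cG$ is not decomposable and that $\cG_U$ has a proper decomposition $(A,B')$. The two sides cannot both be complete, so suppose that $\cG_A$ is not. Choose a clique $R$ of $\cG_A$ containing $A\cap B'$, and put $B=R\cup(V\setminus A)$. Then $\cG$ lies in the conditioning event for $(A,B)$. Neither $A$ nor $B$ contains $U$, since $A\neq U$ and $R\neq A$. So $\cG[A]$ and $\cG[B]$ have fewer non-isolated vertices than $\cG$, while $\cGx R\in\fU$. Equation (\ref{eq:add}) gives $f(\cG)=0$.
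\end{proof}

On decomposable graphs, (\ref{eq:prime}) reduces to (\ref{eq:csf}). The remaining potentials allow a prior to penalise departures from decomposability, such as chordless cycles, without excluding them and without losing the weak structural Markov property.

\section{The even weaker structural Markov property}

Instead of using fewer covering pairs, one can shrink the conditioning events. \citet[Section 4]{green18} considered the requirement that
\begin{equation}\label{eq:plus}
\cG_A\CI\cG_B\mid\{\cG\in\fU^+(A,B)\}\qquad\text{for all covering pairs }(A,B),
\end{equation}
where $\cG\in\fU^+(A,B)$ means that $\cG\in\fU$ is decomposed by $(A,B)$ and has $A\cap B$ as a clique. They showed by counting dimensions for $n=4$ that (\ref{eq:plus}) does not imply (\ref{eq:csf}), and noted that it leaves connected graphs with one or two cliques unconstrained. We show that graphs with two cliques are the only obstruction.

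\begin{theorem}\label{thm:plus}
A law with support $\fU_k$ satisfies (\ref{eq:plus}) if and only if there are positive potentials for which (\ref{eq:csf}) holds on the graphs in $\fU_k$ that do not have exactly two cliques. In particular, if $2k<n$, then (\ref{eq:plus}) is equivalent to clique--separator factorisation.
\end{theorem}

\begin{proof}
The set $\fU_k\cap\fU^+(A,B)$ is the product in Lemma~\ref{lem:add}, with the second factor restricted to graphs having $A\cap B$ as a clique. If it is not empty, it still contains $\cGx{A\cap B}$. So (\ref{eq:plus}) is equivalent to $f=\log\pi$ satisfying (\ref{eq:add}) on these sets. For a proper pair, every graph in $\fU^+(A,B)$ has at least three cliques: $A\cap B$, one meeting $A\setminus B$, and one meeting $B\setminus A$. The stated factorisation therefore implies (\ref{eq:plus}), by Lemma~\ref{lem:add}.

Conversely, assume (\ref{eq:plus}), and use the notation of Lemma~\ref{lem:const}. Suppose that $z\in T\setminus(P\cup Q)$. Apply (\ref{eq:add}) to $\cGx{S\cup P,S\cup Q,S+z}$ with $A=V\setminus Q$ and $B=R\cup Q$, first for $R=S\cup P$ and then for $R=S+z$. This gives
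\[
F(P,Q,z)-F(P,z)=F(P,Q)-F(P)=F(z,Q)-F(z),
\]
so $g_S(P,Q)=g_S(z,Q)$. By symmetry, either argument may be replaced by any vertex of $T$ outside both. Two such replacements lead to a pair of singletons, and further replacements connect all pairs of singletons. So $g_S(P,Q)$ is constant over pairs with $P\cup Q\neq T$.

Define $\ell$ by (\ref{eq:pot}) using these constants, with $b_S$ arbitrary if $|S|=n-2$. As in the proof of Theorem~\ref{thm:local}, $h=f-\ell$ vanishes at every $\cGx C$, and at every $\cGx{C,C'}$ with $C\cup C'\neq V$. This covers all elementary graphs that do not have exactly two cliques.

We finish by induction on the number of edges. If $\cG$ is not elementary, delete its isolated vertices and take a junction tree of what remains. Let $C$ be a leaf and $R$ its neighbour, and put $A=V\setminus(C\setminus R)$ and $B=R\cup C$. Then $\cG\in\fU^+(A,B)$ and $\cG[B]=\cGx{R,C}$. Also $B\neq V$, since $\cG$ is not elementary. Equation (\ref{eq:add}) therefore gives $h(\cG)=h(\cG[A])$. The graph $\cG[A]$ has fewer edges, and it has at least two non-singleton cliques and an isolated vertex. Hence $h(\cG[A])=0$.

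For the last assertion, two cliques of size at most $k$ cannot cover $V$ when $2k<n$.
\end{proof}

\begin{example}
For $k=n$, Theorem~\ref{thm:plus} gives the exact dimension of the family (\ref{eq:plus}). Cliques of size $n-1$ and separators of size $n-2$ occur only in graphs with two cliques. On all other graphs, $f$ is thus specified by the common value $a_{\{v\}}=b_\emptyset$, the $a_C$ with $|C|\geq2$ and $|C|\neq n-1$, and the $b_S$ with $1\leq|S|\leq n-3$. These $2^{n+1}-3n-2-\binom n2$ parameters can be recovered from those values of $f$ by (\ref{eq:pot}). The values at the $(3^n-2^{n+1}+1)/2$ graphs with two cliques are free. After normalisation, the dimension is
\[
\frac{3^n+1}2+2^n-3n-3-\binom n2.
\]
For $n=4$ this equals $36$, so the lower bound in the counter-example of \citet{green18} is attained.
\end{example}

\end{document}
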